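# On the Hardness of Learning Path Abstraction Expressions from Three Binary Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Path abstraction expressions (PAEs) are concatenations of letters and starred letters, used to extract attribute values from semistructured documents. Yang, Mukherjee and Ramakrishnan proved that deciding whether a consistent PAE exists is NP-complete, using three letters and an unbounded number of examples. They left the complexity of inherently unambiguous PAEs open. We show that both problems are NP-complete for three strings over two letters. Both become polynomial if either number is lowered. We also prove that, for every fixed number p ≥ 2 of positive and q ≥ 1 of negative binary examples, it is NP-hard to distinguish samples that admit an error-free PAE from samples on which every PAE makes at least min(p − 1, q) errors. A trivial learner attains this bound. Finally, unless P = NP, no efficient learner can guarantee constant positive precision and recall on samples that admit a consistent PAE, even if it may output any Boolean combination of a fixed number of chain regular expressions.

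## 1 Introduction

A wrapper for a Web source must decide which leaves of a document tree hold which attributes. One way to build it is to label a few leaves and generalize their root-to-leaf paths into one expression per attribute. Yang, Mukherjee and Ramakrishnan [14] formalized this task with *path abstraction expressions* (PAEs), in which union is forbidden and the star applies only to single letters. A PAE is *consistent* if it accepts the paths labeled with its own attribute and rejects the other labeled paths.

Their main theorem states that the existence of a consistent PAE is NP-complete. The reduction uses three letters, two positive examples, and a set of negative examples that grows with the input formula.

### 1.1 Issues of Sample Size and Extraction Quality

Suppose that td·b and td·i are positive examples and td·b·i is negative. The PAE td·b\*·i\* accepts the negative example, whereas td·i\*·b\* rejects it. Now suppose that td·b and td·b·b·b are positive and td·b·b is negative. Here every PAE that accepts both positive examples also accepts the negative one.

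Some false positives are therefore forced by generalization, while others result from a poor choice of expression. *Can the two kinds be told apart efficiently when there are only a few examples? When a perfect expression exists, can we at least find one of moderate precision and recall? Does a richer output language help?* We give negative answers, assuming P ≠ NP, in the senses listed below.

### 1.2 Summary of Results

Throughout, bounds on a sample concern the number of strings, not their lengths. Precision and recall are measured on the sample.

1. The consistent PAE problem is NP-complete over two letters with two positive examples and one negative example. We classify the problem for every fixed alphabet and every fixed pair of sample sizes (Theorem 2).
2. For fixed numbers p ≥ 2 and q ≥ 1 of positive and negative binary examples, it is NP-hard to distinguish zero errors from min(p − 1, q) errors. No larger gap is possible (Theorem 2).
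3. The unambiguous and inherently unambiguous PAEs problems are NP-complete for two attributes and three binary strings in total. For the latter problem, [14] proved decidability and left the complexity open. We again classify all fixed sample sizes (Theorem 3).
4. Fix r ≥ 1 and ε > 0, and let the learner output any Boolean combination of r chain expressions. On binary samples of constant size that admit a consistent PAE, it is NP-hard to exceed accuracy 1/2 + ε. It is also NP-hard to reach precision ε and recall ε together (Theorem 4).
5. If the number of examples may grow and the output is a single PAE, the threshold ε for precision and recall can be replaced by an inverse power of the input length (Theorem 5).

The first four results come from one construction (Theorem 1). It turns a graph into a sequence of strings with any prescribed labels. If the graph has a large independent set, a PAE reproduces the labels. Otherwise every chain expression accepts an *interval* of the sequence. None of the results bounds the size of the learned expression.

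Section 2 gives the definitions and Section 3 the theorems. Section 4 discusses earlier work, and Section 5 concludes. Appendix A contains the construction, and Appendix B treats samples of growing size.

## 2 Problem Formalization

A *factor* of a string is a contiguous, possibly empty, part of it. We write |x| for the length of x and L(E) for the language of E. Examples are nonempty strings, and every attribute has at least one example.

**Definition 1 (Chain Expression, PAE).** An *atom* over an alphabet Σ has the form C, C\* or C?, where the nonempty set C ⊆ Σ stands for the union of its letters. Atoms of the form C are *plain*. A *chain expression* is a concatenation of atoms. It is a *PAE* if every C is a single letter and "?" does not occur.

For instance, 0·1\*·0 is a PAE, while {0,1}\*·0?·{0,1} is only a chain expression. Chain expressions can express wildcards, arbitrary gaps, and C⁺ = CC\*. They belong to the family studied in [11]. When we cut an expression into parts, a part may be empty, in which case it accepts only the empty string.

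**Definition 2 (Quality on a Sample).** A *sample* is a pair ⟨POS, NEG⟩ of disjoint finite sets of examples, with POS nonempty. Suppose a classifier accepts τ positive and φ negative examples. Its *recall* is τ/|POS|, and its *precision* is τ/(τ + φ), taken to be 0 if τ = 0. It makes |POS| − τ + φ *errors*, and its *accuracy* is the fraction of examples classified correctly. It is *consistent* if it makes no errors.

**Definition 3 (Unambiguity [14]).** Let S₁, …, S_t be sets of examples and let E₁, …, E_t be PAEs with S_i ⊆ L(E_i). The PAEs are *unambiguous* if L(E_i) ∩ S_j = ∅ whenever i ≠ j. They are *inherently unambiguous* if L(E_i) ∩ L(E_j) = ∅ whenever i ≠ j.

The second property implies the first.

**Definition 4 (Combination).** An *r-combination* consists of r chain expressions and an arbitrary Boolean function of r arguments. It classifies a string by applying the function to the verdicts of the expressions.

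We study the three decision problems of [14].

**Problem 1 (Consistent PAE).** Decide whether a given sample admits a consistent PAE.

**Problem 2 (Unambiguous PAEs).** Decide whether given sets S₁, …, S_t admit unambiguous PAEs.

**Problem 3 (Inherently Unambiguous PAEs).** Decide whether given sets S₁, …, S_t admit inherently unambiguous PAEs.

## 3 Computational Aspects of Learning from Few Examples

### 3.1 Forcing Generalization

We reduce from the NP-complete Independent Set problem [8]: given a graph G on n vertices and an integer s with 2 ≤ s ≤ n, decide whether G has s pairwise nonadjacent vertices.

**Theorem 1.** *Fix m ≥ 3 and T ⊆ {1, …, m}. There is a polynomial-time algorithm that maps (G, s) to nonempty binary strings z₁, …, z_m of strictly increasing length with the following properties.*

*(a) If G has an independent set of size s, then some PAE accepts z_l exactly when l ∈ T.*

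*(b) Otherwise, every chain expression that accepts z_i and z_j also accepts every z_l with i < l < j.*

**Proof.** See Appendix A. □

The degree of the polynomial depends on m. Part (b) holds for expressions over any alphabet containing 0 and 1.

For the upper bounds we use two simple facts. The first is that **Problems 1–3 are in NP**. Given a PAE that accepts all of S, choose one accepting match for each string of S and remove the starred atoms that no match uses. The language can only shrink, and the number of remaining atoms is at most the total length of S. This size bound appears in [14]. Membership and pairwise disjointness can then be tested in polynomial time with nondeterministic automata and their products.

The second fact is that **some sets have a least cover**, meaning a PAE whose language is smallest among the PAE languages containing the set. For a singleton it is the string itself. For a set of two or more strings over {0}, with shortest length b, it is 0^b·0\*. Indeed, every cover of such a set has a starred 0 and at most b plain atoms.

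### 3.2 Learning Consistent PAEs

**Theorem 2.** *Fix Σ, p ≥ 1 and q ≥ 0, and consider samples with |POS| = p and |NEG| = q. If |Σ| ≥ 2, p ≥ 2 and q ≥ 1, then Problem 1 is NP-complete. Moreover, it is then NP-hard to distinguish samples that admit a consistent PAE from samples on which every chain expression makes at least min(p − 1, q) errors. In all other cases Problem 1 is in P.*

**Proof.** If q = 0, the answer is always yes. If p = 1 or |Σ| = 1, it suffices to test the least cover of POS.

In the remaining cases let d = min(p − 1, q) ≥ 1 and m = p + q. Choose T ⊆ {1, …, m} of size p so that, among 1, …, 2d + 1, it contains exactly the odd numbers. Apply Theorem 1, and label z_l positive exactly when l ∈ T.

In case (a) there is a consistent PAE. In case (b), suppose an expression accepts τ of the d + 1 positive examples among z₁, …, z_{2d+1}. It then accepts at least τ − 1 negative examples between them. Hence it makes at least (d + 1 − τ) + (τ − 1) = d errors. □

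The gap is optimal for every p and q. A PAE that spells out one positive example makes p − 1 errors, and a PAE that accepts all the examples makes q errors.

### 3.3 Learning Unambiguous PAEs

**Theorem 3.** *Fix Σ, the number t of attributes, and the cardinalities c_i = |S_i| ≥ 1. Problems 2 and 3 are NP-complete if |Σ| ≥ 2, t ≥ 2 and some c_i ≥ 2. In all other cases they are in P. In particular, the unrestricted Problem 3 is NP-complete.*

**Proof.** For t = 1 the answer is always yes. If |Σ| = 1 or all the sets are singletons, it suffices to test their least covers. Hardness is proved in Appendix A.5. □

### 3.4 Approximating Precision and Recall

**Theorem 4.** *Fix r ≥ 1 and ε > 0. There is a constant m₀ such that, for each of the following two conditions, it is NP-hard to distinguish binary samples of at most m₀ strings that admit a consistent PAE from those that satisfy the condition.*

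*(i) |POS| = |NEG|, and every r-combination has accuracy at most 1/2 + ε.*

*(ii) Every r-combination has recall below ε or precision below ε.*

**Proof.** For constants p ≥ 2 and h ≥ 1, let m = p(h + 1). Divide 1, …, m into p segments of h + 1 consecutive indices, and let T consist of the first index of each segment. Label the strings of Theorem 1 according to T. In case (a) there is a consistent PAE.

In case (b), each chain expression changes its verdict at most twice along z₁, …, z_m. An r-combination is therefore constant on all but at most 2r segments.

For (i), take h = 1. Every segment with a constant verdict contains an error, so the accuracy is at most 1/2 + r/p. Choose p ≥ r/ε.

For (ii), an r-combination that accepts τ positive examples accepts at least h(τ − 2r) negative ones. If τ < 4r, its recall is below 4r/p. Otherwise its precision is at most τ/(τ + hτ/2) = 2/(h + 2). Choose p ≥ 4r/ε and h ≥ 2/ε. □

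## 4 Related Work

**Grammar Inference.** The hardness results of Gold [6] and Angluin [1] concern smallest consistent automata and regular expressions. Later work treats automata over binary alphabets [10]. These results need a size bound and a growing sample or growing strings, since an unrestricted automaton can simply memorize the positive examples. Attias, Reyzin, Srebro and Vardi [2] prove that regular expressions are hard to learn with arbitrary hypotheses, under cryptographic or average-case assumptions. Our results restrict the hypotheses, but they concern a much smaller target class and assume only P ≠ NP.

**Sequence and Query Learning.** Consistent subsequences and supersequences were studied by Jiang and Li [7] and by Fraser [5]. For temporal path queries built from "next" and "eventually", which generalize subsequence patterns, consistency with a bounded number of examples is in P [4], and in fact NL-complete [12]. Theorem 2 shows that PAEs behave differently.

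The closest precedent for hardness with three examples is due to Fortin et al. [4]. They prove NP-completeness for temporal path queries with "until", and use pads of fresh propositions to merge many negative examples into one. We also pack many obstructions into one padded string, and that idea should be credited to them. In their setting, positions carry sets of propositions and the query language is different. Our pads must use the same two letters as the rest of the instance. The new steps are the control of all resulting alignments (Lemma 5) and the interval property that follows from it.

Counting alternations along a sequence of words is a standard way to rule out Boolean separators; see, for example, [3]. Theorem 4(i) has the same form as the hardness result of Khot and Saket for intersections of halfspaces [9], although its proof does not use the PCP theorem.

**Wrapper Construction.** PAEs and Problems 1–3 come from [14]. Yang, Ramakrishnan and Kifer [15] studied the related problem of schema inference with nullable attributes, and Staworko and Wieczorek [13] studied the learning of XML path and twig queries. We know of no earlier hardness result for PAEs with a binary alphabet or a bounded total number of examples, and of no earlier resolution of Problem 3.

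## 5 Conclusion

Limiting the number of labeled paths or the number of tags makes PAE learning tractable only in the degenerate cases of Theorems 2 and 3, unless P = NP. These are worst-case results for long paths, so they do not conflict with the good experimental behavior reported in [14].

The three-string result does not extend to the union-free expressions of [14], in which "?" may apply to whole strings. For distinct nonempty u, v, w, one of (u)?(v)? and (v)?(u)? accepts u and v and rejects w, unless w = uv = vu. In that case we may assume v = uv′, and u(v′)? works. It remains open here whether Theorem 4(i) holds over two letters with an inverse polynomial ε.

# Appendix

## A Proofs

A *parse* of x by a chain expression E assigns to each atom a string of its language, so that the concatenation of these strings is x. A letter of x is *fixed* if it is read by a plain atom, and *loose* otherwise. Let pl(E) be the number of plain atoms of E. We use three properties.

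- **(P1)** Every parse has exactly pl(E) fixed letters. In particular, pl(E) ≤ |x| for all x ∈ L(E).
- **(P2)** Deleting any set of loose letters gives another accepted string.
- **(P3)** If E accepts y₁⋯y_r, then, after repeating some starred atoms, we can write E = E₁⋯E_r with y_h ∈ L(E_h).

For (P3), replace C\* by C\*C\* whenever a cut falls inside the string that this atom reads. The language, the plain atoms, and the first and last atoms are unchanged.

Let G have vertices 1, …, n. We assume that vertex 1 is adjacent to all the others. Adding such a vertex does not affect independent sets of size s ≥ 2. Put k = 3n − s.

### A.1 Cores and Defects

Let 1 ≤ a₁ < ⋯ < a_m < A be integers, to be chosen later. The *cores* are

$$x_l=(0001)^{n a_l}\,0^{(A-a_l)k}\qquad(1\le l\le m).$$

The first na_l runs of zeros are the *cells*, and the last run is the *tail*. The cells form a_l *groups* of n consecutive cells, and the v-th cell of a group represents vertex v. The core x_l has Ak + sa_l zeros and length Ak + (n + s)a_l.

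A *defect* is a string obtained from a core by one of the following deletions:

- **(D1)** one zero of the tail;
- **(D2)** the first letter;
- **(D3)** two zeros of one cell;
- **(D4)** one zero from each of two cells that lie in the same group and represent adjacent vertices.

By (D1) and (D2), every proper factor of a core is a factor of a defect.

For a set I of vertices, define the PAE

$$F_I=(R_1\,1^*\,R_2\,1^*\cdots R_n\,1^*)^A,\qquad 
R_v=\begin{cases}0\cdot0\cdot0^*&v\in I,\\ 0\cdot0\cdot0&v\notin I.\end{cases}$$

An integer exponent abbreviates repeated concatenation.

**Lemma 1.** *If I is an independent set of size s, then F_I accepts every core and accepts no factor of a defect.*

**Proof.** To accept x_l, let the first a_l copies of R₁1\*⋯R_n1\* read the groups, and let each remaining copy read 0^k.

Suppose F_I accepts a factor of a defect of x_l. Let ρ₁, …, ρ_{nA} be the factors read by the successive expressions R_v. Each consists of at least two zeros, and of three zeros if v ∉ I. Each lies inside a cell or inside the tail.

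A cell has room for at most one of them. Hence all ρ_h with h > na_l lie in the tail. Their total length is at least (A − a_l)k, the length of the intact tail. This excludes (D1), and forces ρ_h to lie in the h-th cell for every h ≤ na_l.

Every cell must therefore have length at least two, which excludes (D3). A cell of length two must represent a vertex of I. Thus (D4) would put two adjacent vertices in I, and (D2) would put vertex 1 in I. Both are impossible, the latter because s ≥ 2. □

**Lemma 2.** *Consider a parse of x_l by a chain expression, with λ loose zeros. Suppose that no deletion (D1)–(D4) can be made using only loose zeros. Then the first and last letters of x_l are fixed, and the loose zeros of some group represent an independent set of size at least λ/a_l.*

**Proof.** By (D1) and (D2), the tail and the first letter are fixed. By (D3), each cell has at most one loose zero. By (D4), the cells of a group that have a loose zero represent an independent set. One of the a_l groups contains at least λ/a_l loose zeros. □

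### A.2 Pads

A *pad* is a string π(M) = (10)^M 1 with M ≥ 1.

**Lemma 3.** *Let K, N ≥ 1 and M ≥ (K + 1)N. If a chain expression H accepts π(M) and pl(H) ≤ K, then H accepts every binary string of length at most N that begins and ends with π(K).*

**Proof.** Fix a parse of π(M). Call one of its M pairs 10 *free* if both of its letters are loose. At most K pairs are not free, and they divide the free pairs into at most K + 1 stretches. Since M − K > (K + 1)(N − 1), there are N consecutive free pairs.

Delete all the other free pairs. Every binary string y of length at most N is a subsequence of (10)^N. So by (P2) there are b, c with b + c ≤ K such that H accepts (10)^b y (10)^c 1 for every such y.

A string as in the statement begins with (10)^b and ends with (10)^c 1. These two parts do not overlap, because the string has length at least 2K + 1. It therefore has the required form. □

### A.3 Clean Strings and Blocks

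A binary string is *solid* if it begins and ends with 00 and has no factor 101. A binary string is *clean* if each of its solid factors is a factor of some defect. We need the following observation.

**(S)** *In any string, an occurrence of a solid factor is disjoint from every occurrence of 101.*

Indeed, each zero of a solid string has a neighboring zero, so the solid factor cannot include the middle letter of 101. If it included one of the two 1s, that 1 would be its first or last letter, which is impossible.

Let X = |x_m|, the length of the longest core. We define two kinds of strings.

- A *bridge* is a string y·101·y′, where y and y′ are factors of defects.
- A *fragment* is a factor of a string 0·1^b·y·1^c·0, where b, c ≥ 1 and y is a factor of a defect. It is *short* if b and c can be chosen at most X.

A *block* is a bridge or a short fragment. In particular, every defect is a block.

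**Lemma 4.**

*(a) Every block is clean.*

*(b) Every clean string without a factor 101 is a fragment.*

*(c) If a chain expression F accepts a fragment and pl(F) ≤ X, then F accepts a short fragment.*

**Proof.** (a) By (S), a solid factor of y·101·y′ lies inside y or y′. In 0·1^b·y·1^c·0, every occurrence of 00 lies inside y, and hence so does every solid factor.

(b) Let z be clean and have no factor 101. A zero of z with no neighboring zero must be the first or last letter of z. If z has no factor 00, then z is a factor of some 0·1^b·0, and so it is a fragment (take y = 0).

Otherwise let y extend from the first occurrence of 00 through the last. Then y is solid, and hence a factor of a defect. Any zero outside y has no neighboring zero, so it is an end letter of z. Thus z is a factor of some 0·1^b·y·1^c·0.

(c) Choose an accepted fragment, together with an occurrence of it in some 0·1^b·y·1^c·0, so that b + c is minimal. Suppose b > X. If the occurrence misses a letter of 1^b, we can remove that letter without changing the fragment. Otherwise, by (P1), some letter of 1^b is loose in a parse of the fragment, and we can delete it by (P2). Both possibilities contradict minimality. The same argument applies to c. □

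### A.4 Proof of Theorem 1

**Construction.** Set a₀ = 0, a_l = (n + s)a_{l−1} + 5 and A = a_m + 1. Then

$$|x_i|+4<Ak+a_j\qquad\text{whenever } i<j. \tag{1}$$

Fix a list of all the blocks. The *items* of index l are m − l consecutive copies of this list, followed by the core x_l if l ∈ T. If these items are γ₁, …, γ_r, where possibly r = 0, put

$$z_l=\pi(M_l)\,\gamma_1\,\pi(M_l)\,\gamma_2\cdots\gamma_r\,\pi(M_l),\qquad 
M_1=1,\quad M_{l+1}=(|z_l|+1)^2 .$$

For r = 0 this means z_l = π(M_l). The lengths are strictly increasing.

For fixed m, both A and X are polynomial in n. There are polynomially many defects and blocks, each of length O(X), and they can be listed in polynomial time. Also, |z_{l+1}| is polynomial in n and |z_l|. Since m is constant, the construction takes polynomial time.

Every letter of a pad belongs to an occurrence of 101. By (S), every solid factor of z_l therefore lies inside one item. Blocks are clean, and proper factors of cores are factors of defects. This gives:

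**(C)** *If a factor of z_l is not clean, then l ∈ T and the factor contains the whole item x_l.*

**Part (a).** Let I be an independent set of size s, and put

$$E_I=(0^*1^*)^{|z_m|}\;F_I\;(0^*1^*)^{|z_m|}.$$

Each outer part accepts all binary strings of length at most |z_m|. By Lemma 1, E_I accepts z_l for every l ∈ T.

Every string accepted by E_I has a factor accepted by F_I. After its trailing 1s are dropped, this factor is solid and is still accepted by F_I. By Lemma 1 it is not a factor of a defect. Hence **E_I accepts no clean string**. By (C), it rejects z_l for every l ∉ T.

**Part (b).** From now on, assume that G has no independent set of size s.

**Lemma 5.** *Let i < j. If a chain expression F accepts x_j and some factor of z_i, then F accepts a block.*

**Proof.** We may assume that F accepts no defect. Fix a parse of x_j. By (P2) and Lemma 2, its first and last letters are fixed, and at most (s − 1)a_j of its Ak + sa_j zeros are loose. Hence

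$$Ak+a_j\le \mathrm{pl}(F)\le X. \tag{2}$$

Remove the atoms that precede the first plain atom or follow the last one. These atoms accept the empty string, so the language can only shrink. They read nothing in our parse of x_j, so x_j is still accepted. Some factor y of z_i is also still accepted. We may therefore assume that F begins and ends with plain atoms.

*Case 1: y contains 101.* By (P3), write F = F₁F₂F₃ with 101 ∈ L(F₂). Since F accepts x_j, we can write x_j = u₁u₂u₃ with u_h ∈ L(F_h). The part F₂ is not empty, so F₁F₂ contains the first atom of F, and F₂F₃ contains the last. Both atoms are plain, so u₁u₂ and u₂u₃ are nonempty. Thus u₃ and u₁ are proper factors of x_j, and hence factors of defects. So F accepts the bridge u₁·101·u₃.

*Case 2: y does not contain 101.* Suppose y is not clean. By (C) it contains the item x_i, which has 101 immediately on either side in z_i. Hence |y| ≤ |x_i| + 4. By (1) and (2) this is less than pl(F), contradicting (P1). So y is clean. By Lemma 4(b), Lemma 4(c) and (2), F accepts a short fragment. □

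Now let E accept z_i and z_j, and let i < l < j. Put K = |z_i| and N = |z_l|. Then

$$\mathrm{pl}(E)\le K,\qquad M_l\ge K,\qquad M_j\ge (K+1)N .$$

Let γ₁, …, γ_r be the items of index j. By (P3), write

$$E=H_0F_1H_1\cdots F_rH_r,$$

where each H_h accepts π(M_j) and each F_h accepts γ_h. Since E accepts z_i, each F_h also accepts a factor of z_i.

If j ∈ T, then γ_r = x_j, and Lemma 5 provides a block γ′_r accepted by F_r. For all other items put γ′_h = γ_h. The sequence γ′₁, …, γ′_r consists of m − j copies of the block list, followed by at most one more block. Since m − l ≥ m − j + 1, it is a subsequence of the items of index l. Consequently

$$z_l=g_0\,\gamma'_1\,g_1\cdots\gamma'_r\,g_r,$$

where each g_h has length at most N and begins and ends with π(M_l), hence with π(K). By Lemma 3, H_h accepts g_h. Therefore E accepts z_l. □

### A.5 Hardness in Theorem 3

Renumber the attributes so that c₁ ≥ 2. Use the construction with m = 3 and T = {1, 3}, and put

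$$\begin{aligned}
S_1&=\{z_1\}\cup\{z_3 1^e:0\le e\le c_1-2\},\\
S_2&=\{z_2 1^e:0\le e<c_2\},\\
S_h&=\{1^h\,0\,1^e:0\le e<c_h\}\qquad(3\le h\le t).
\end{aligned}$$

Suppose G has an independent set I of size s. Take E₁ = E_I, which ends in 1\*, together with E₂ = z₂·1\* and E_h = 1^h·0·1\* for h ≥ 3. These PAEs accept their respective sets. The languages of E₂, …, E_t are pairwise disjoint, because their strings have different numbers of leading 1s. All their strings are clean, so E₁ accepts none of them. The PAEs are thus inherently unambiguous, and hence unambiguous.

If G has no such set, then by Theorem 1(b) every PAE that accepts S₁ also accepts z₂ ∈ S₂. Neither kind of solution exists. □

## B Extension to Samples of Growing Size

When the number of examples may grow, the cores alone give a polynomial gap for PAEs. We use Zuckerman's theorem [16], stated for complement graphs: for every η > 0, it is NP-hard to approximate the independence number α(G) of an n-vertex graph within a factor n^{1−η}.

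**Theorem 5.** *There is a constant δ > 0 such that, unless P = NP, no polynomial-time algorithm does the following: given a binary sample of total length ℓ that admits a consistent PAE, return a PAE whose precision and recall are both at least ℓ^{−δ}.*

**Proof.** As before, let vertex 1 of G be adjacent to all the others. We may assume that n is large and α(G) ≥ 2. Put p = ⌊√n⌋. For each s with 2 ≤ s ≤ n, use Section A.1 with m = p, a_l = l and A = p + 1.

Let POS consist of the p cores. Let NEG consist of all strings obtained from a defect by replacing one letter 1 by 1^e, where 1 ≤ e ≤ 2p. A negative example derived from x_j has exactly nj runs of 1s and fewer zeros than x_j. So POS and NEG are disjoint, and different cores give different negative examples.

The total length ℓ is at most n^C for an absolute constant C. Take δ = 1/(3C). Then ℓ^{−δ} ≥ n^{−1/3} > 1/p for large n.

Consider s = α(G), with I a maximum independent set. Every 1 is loose in every parse by F_I, so if F_I accepted a negative example it would accept a defect. By Lemma 1, F_I is consistent. The supposed algorithm therefore returns a PAE E that accepts τ ≥ 2 cores and has precision above 1/p.

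Let x_i be the shortest accepted core, and compute a parse of each other accepted core x_j. In a PAE, the fixed letters spell the same string in every parse. The core x_j has at least s more zeros and at least n more ones than x_i. Hence its parse has at least s loose zeros and a loose 1.

If some deletion (D1)–(D4) uses only loose zeros of x_j, then making that deletion and repeating the loose 1 gives 2p accepted negative examples. If this happened for all τ − 1 choices of j, the precision would be at most

$$\frac{\tau}{\tau+2p(\tau-1)}\le\frac1{p+1},$$

a contradiction. So Lemma 2 applies to one of the parses, and yields an independent set of size at least s/j ≥ α(G)/√n.

We do not know α(G) in advance, so we run the algorithm, cut off at its time bound, for every s and keep the largest independent set obtained. This approximates α(G) within √n in polynomial time, which implies P = NP. □
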